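\documentclass[12pt,a4paper]{article}
\usepackage{amssymb,amsmath,amsthm}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\Vol}{\mathrm{Vol}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Hess}{Hess}
\DeclareMathOperator{\dv}{div}

\begin{document}

\begin{center}
{\large\textbf{Sharp constants in the quadratic matching problem on compact surfaces under limited independence}}

\vspace{5mm}

{\footnotesize \textbf{Keywords:} empirical measure, Wasserstein metric, pairwise independence,\\ $\beta$-mixing, Hamilton--Jacobi equation, stratified sampling}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Let $\mu$ be a probability measure with a smooth positive density on a compact, connected surface of unit area without boundary. For $N$ independent points with distribution $\mu$, the mean of the squared $W_2$ distance between the empirical measure and $\mu$ is asymptotic to $\frac{1}{4\pi}\frac{\log N}{N}$. Borda proved an upper bound of the same order for pairwise independent points, with the constant $\frac{1}{\pi}$ when $\mu$ is uniform. We show that the optimal constant for pairwise independent samples is $\frac{1}{3\pi}$ for every such $\mu$, and that every value in $[0,\frac{1}{3\pi}]$ occurs as a limit. We also find the optimal constant under Borda's pairwise $\beta$-mixing condition. In contrast, $3$-wise independence implies the lower bound with the constant $\frac{1}{4\pi}$, and $4$-wise independence implies the full asymptotic formula. An example on the flat torus shows that $3$-wise independence is not enough for the latter.
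\end{abstract}

\section{Introduction}

Let $X_1,\dots,X_N$ be random points with a common distribution $\mu$, and let $\mu_N=N^{-1}\sum_{n=1}^N\delta_{X_n}$. Ajtai, Koml\'os and Tusn\'ady \cite{AKT} discovered that for independent uniform points in dimension $2$, the cost of transporting $\mu$ to $\mu_N$ carries a logarithmic factor, to which all scales between $N^{-1/2}$ and $1$ contribute equally. For the quadratic Wasserstein metric $W_2$ even the constant is known. Throughout the paper, $M$ is a compact, connected, smooth Riemannian surface without boundary, $\rho$ is its geodesic distance, and $\mu=\omega\Vol$ is a probability measure with a smooth density $\omega>0$. For an i.i.d.\ sample,
\begin{equation}\label{iid}
\E W_2^2(\mu_N,\mu)\sim\frac{\Vol(M)}{4\pi}\cdot\frac{\log N}{N}\qquad\textrm{as }N\to\infty .
\end{equation}
This was predicted on the flat torus in \cite{CLPS}. It was proved by Ambrosio, Stra and Trevisan \cite{AST} for constant $\omega$, and by Ambrosio, Goldman and Trevisan \cite{AGT} for general densities. A recent preprint of Xu \cite{XU} identifies the next term of the expansion, and \cite{AGGT} treats other exponents on the flat torus.

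Upper bounds of the correct order need much less than independence, as Bobkov and Ledoux \cite{BL} observed for $W_1$. Let $c=\Vol(M)\min\omega$ be the largest constant with $\mu\ge c\Vol/\Vol(M)$, and assume that the pairwise $\beta$-mixing coefficients satisfy
\begin{equation}\label{mixing}
\sum_{1\le m<n\le N}\beta(X_m,X_n)\le BN
\end{equation}
with some $B\ge0$. The case $B=0$ is pairwise independence. Borda \cite[Theorem 2 (i)]{BO} proved that \eqref{mixing} implies
\begin{equation}\label{borda}
\sqrt{\E W_2^2(\mu_N,\mu)}\le\sqrt{\frac{\Vol(M)+BC(M)}{\pi c}}\cdot\sqrt{\frac{\log N}{N}}+\frac{C(M)}{\sqrt{cN}} .
\end{equation}
He pointed out that for $c=1$ and $B=0$ this misses \eqref{iid} by a factor of $2$. The factor comes from an inequality of Peyre \cite{PE}. It is also present in the later smoothing inequalities of Borda and Cuenin \cite{BC}, unless both measures are assumed to charge all small balls. Finer results for dependent samples, such as the description of the optimal plan by Clozeau and Mattesini \cite{CM}, assume mixing of the whole process instead of a condition on pairs.

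In this paper we determine how far the main term of \eqref{borda} can be improved.\footnote{We write $a\ll b$ or $a=O(b)$ if $|a|\le Cb$. Unless stated otherwise, $C$ and all implied constants depend only on $M$ and $\mu$, and may change from line to line.} By a sample we always mean $M$-valued random variables $X_1,\dots,X_N$, each with distribution $\mu$. Samples of different sizes need not be related.

\begin{thm}\label{main} Let $B\ge0$.
\begin{enumerate}
\item[(i)] Every sample of size $N\ge2$ satisfying \eqref{mixing} has
\[ \sqrt{\E W_2^2(\mu_N,\mu)}\le\sqrt{\frac{\Vol(M)(1+2B/c)}{3\pi}}\cdot\sqrt{\frac{\log N}{N}}+C\sqrt{\frac{1+B}{N}} . \]
\item[(ii)] For all large $N$ there is an exchangeable sample satisfying \eqref{mixing} such that
\[ \begin{split} \E W_2^2(\mu_N,\mu)&\ge\E\int_M\min_{1\le n\le N}\rho(x,X_n)^2\dd\mu(x)\\ &\ge\frac{\Vol(M)(1+2B/c)}{3\pi}\cdot\frac{\log N}{N}-O\left(\frac{\log\log N}{N}\right), \end{split} \]
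where the implied constant also depends on $B$.
\end{enumerate}
\end{thm}

\noindent For pairwise independent uniform points on a surface of unit area, the constant $1/\pi$ in \eqref{borda} can thus be lowered to $1/(3\pi)$, but not to the i.i.d.\ value $1/(4\pi)$. Part (ii) bounds the distance to the nearest sample point, so the loss cannot be repaired by changing the weights of the points. Our error terms depend on the smooth density $\omega$, whereas \eqref{borda} is uniform over all $\mu\ge c\Vol/\Vol(M)$. We make no claim about nonsmooth measures.

Pairwise independent points can also do much better than independent ones. They can reach the order $1/N$, which is the best possible for measures with $N$ atoms.

\begin{thm}\label{range} For all large $N$ there is an exchangeable, pairwise independent sample with $\E W_2^2(\mu_N,\mu)\ll1/N$. The possible limits of $\frac{N}{\log N}\E W_2^2(\mu_N,\mu)$ for pairwise independent samples form exactly the interval $[0,\Vol(M)/(3\pi)]$.
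\end{thm}

It is then natural to ask how much independence \eqref{iid} requires. A sample is called $k$-wise independent if any $k$ of its members are independent. The lower and the upper bound in \eqref{iid} turn out to have different thresholds.

\begin{thm}\label{kwise} In (i) and (ii), the term $o(1)$ tends to $0$ as $N\to\infty$, uniformly in the sample.
\begin{enumerate}
\item[(i)] Every $3$-wise independent sample satisfies
\[ \E W_2^2(\mu_N,\mu)\ge\left(\frac{\Vol(M)}{4\pi}-o(1)\right)\frac{\log N}{N}. \]
\item[(ii)] Every $4$-wise independent sample satisfies
\[ \E W_2^2(\mu_N,\mu)=\left(\frac{\Vol(M)}{4\pi}+o(1)\right)\frac{\log N}{N}. \]
\item[(iii)] Let $M=\R^2/\Z^2$ and $\mu=\Vol$. There is an absolute constant $\varepsilon>0$ such that for all large $N$, some $3$-wise independent sample satisfies
\[ \E W_2^2(\mu_N,\mu)\ge\left(\frac{1}{4\pi}+\varepsilon\right)\frac{\log N}{N}. \]
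\end{enumerate}
\end{thm}

\noindent We do not know the largest constant that $3$-wise independent samples can attain.

The constant $1/(3\pi)$ has a simple explanation. As in \cite{AST,BO}, we compare $W_2$ with a negative Sobolev norm. The square of this norm is quadratic in the measure, so after smoothing its mean is the same for all pairwise independent samples, and it produces the constant $1/(4\pi)$. Now take Lebesgue measure, and push the mass of the unit disc radially to its boundary. The transport cost is $\pi/6$, while the squared Sobolev norm of the perturbation is only $\pi/8$. In Section \ref{comparisonsection} we show that on any surface, this ratio $4/3$ is asymptotically the worst possible. In Section \ref{constructionsection} we build a sample in which almost all the variance allowed by pairwise independence is spent on such circular holes. Theorem \ref{kwise} (i) rests on another feature of dimension $2$: by a Morse theoretic argument, the Kantorovich dual functional is bounded below by a cubic polynomial.

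That a planar point process can be cheap to transport although its Sobolev energy is large was shown by Huesmann and Lebl\'e \cite{HL}, and Theorem \ref{range} is in the same spirit. The main difficulty in Theorem \ref{main} (ii) is to achieve the extreme ratio on almost all scales at once, while prescribing the distribution of every pair exactly.

\section{Notation}\label{notationsection}

If $\vartheta$ is the distribution of $(X_m,X_n)$, then
\[ \beta(X_m,X_n)=\frac12\|\vartheta-\mu\otimes\mu\|_{\mathrm{TV}}=\sup_{0\le F\le1}\left|\int_{M\times M}F\dd(\vartheta-\mu\otimes\mu)\right| . \]
The inner product and the norm of $L^2(\mu)$ are $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$. Let $\Delta_\mu=\omega^{-1}\dv(\omega\nabla\,\cdot\,)$. Let $0=\lambda_0<\lambda_1\le\cdots$ be the eigenvalues of $-\Delta_\mu$, with real eigenfunctions $\phi_k$ orthonormal in $L^2(\mu)$. The heat kernel is $P(t,x,y)=\sum_ke^{-\lambda_kt}\phi_k(x)\phi_k(y)>0$. For a probability measure $\nu$, let $P_t\nu$ be the measure with $\mu$-density $\int P(t,\cdot,y)\dd\nu(y)$. For $0<t\le1$ we have
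\begin{equation}\label{heat}
P(t,x,x)=\frac{1+O(t)}{4\pi t\,\omega(x)},\qquad P(t,x,y)\ll\frac1t,\qquad W_2(\nu,P_t\nu)\ll t^{1/2}.
\end{equation}
The first formula is the heat kernel expansion \cite[Chapter 2]{BGV}, and the second follows by Cauchy--Schwarz. The third follows from the distributional bound $\Delta_\mu\rho(x,\cdot)^2\le C$, as in \cite[Lemma 6]{BO}.

Let $\|\nu-\mu\|_{-1}$ be the supremum of $\int g\dd(\nu-\mu)$ over all Lipschitz $g$ with $\int|\nabla g|^2\dd\mu\le1$. If $\nu=(1+\Delta_\mu h)\mu$ with a smooth $h$, then
\[ \|\nu-\mu\|_{-1}^2=\int_M|\nabla h|^2\dd\mu=\sum_{k=1}^\infty\frac{1}{\lambda_k}\left(\int_M\phi_k\dd\nu\right)^2 . \]
Peyre's inequality \cite{PE} states that $W_2(\nu,\mu)\le2\|\nu-\mu\|_{-1}$.

The Hopf--Lax semigroup is $Q_tv(x)=\min_y(v(y)+\rho(x,y)^2/(2t))$, and we use the same notation on $\R^2$. By McCann's theorem \cite{MC}, for every probability measure $\nu$ there are an optimal map $T$ from $\mu$ to $\nu$ and Lipschitz functions $u,v$ such that
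\begin{equation}\label{potentials}
\begin{gathered}
u=Q_1v,\qquad v(y)=\max_x\left(u(x)-\tfrac12\rho(x,y)^2\right),\\
u(x)=v(Tx)+\tfrac12\rho(x,Tx)^2\quad\textrm{and}\quad\rho(x,Tx)=|\nabla u(x)|\quad\textrm{for a.e.\ }x.
\end{gathered}
\end{equation}
The functions $\rho(\cdot,y)^2$ are uniformly semiconcave, so $Q_tv$ is semiconcave with $\Hess Q_tv\le C/t$. Near the diagonal, $\rho^2/2$ is smooth, and its Hessian in either variable is $I+O(\rho^2)$. See \cite[Chapter 10]{VI} for these facts.

We localize by means of the following charts.

\begin{lem}\label{charts} For every small $\delta>0$ there are finitely many closed parallelograms $\Omega_i\subset\R^2$ of area $\delta^2$ and diameter $\ll\delta$, smooth embeddings $\Phi_i:\Omega_i\to M$ whose images have disjoint interiors, and numbers $\omega_i>0$ with the following properties. Each $\Phi_i$ maps Lebesgue measure to the restriction of $\mu$, and $|D\Phi_i\xi|^2=(1+O(\delta))|\xi|^2/\omega_i$ for all $\xi\in\R^2$. Moreover,
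\[ \sum_i\frac{\delta^2}{\omega_i}=\Vol(M)+O(\delta)\qquad\textrm{and}\qquad\min_i\omega_i=\min\omega+O(\delta). \]
\end{lem}

\begin{proof} Fix a smooth triangulation of $M$ such that each triangle lies in a coordinate rectangle, and a minimum point of $\omega$ lies in the interior of a triangle. If $\mu$ has density $m(x_1,x_2)$ in such a rectangle, replace $x_1$ by $\int_0^{x_1}m(s,x_2)\dd s$. In the new coordinates $\mu$ is Lebesgue measure, so the Riemannian metric multiplied by $\omega$ has determinant $1$.

Take all squares of the grid $\delta\Z^2$ that lie in the interior of the triangle. Together, these squares cover the minimum point and all but $O(\delta)$ of the area of $M$. On each square, apply a linear map of determinant $1$ which makes the rescaled metric Euclidean at the center, and let $\omega_i$ be the value of $\omega$ there. The square has Riemannian area $(1+O(\delta))\delta^2/\omega_i$, and all claims follow.
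\end{proof}

\noindent We identify $\Omega_i$ with its image in $M$.

\section{Two comparison inequalities}\label{comparisonsection}

The upper bound in Theorem \ref{main} is based on the following inequality, which needs no curvature assumption.

\begin{thm}\label{upper} Every probability measure $\nu$ on $M$ satisfies
\[ \frac34W_2^2(\nu,\mu)\le\|\nu-\mu\|_{-1}^2+CW_2^{5/2}(\nu,\mu). \]
\end{thm}

The second inequality is Euclidean. Let $w\in C^\infty(\R^2)$ be either compactly supported or $\Z^2$-periodic. With Lebesgue integrals over $\R^2$ or $\R^2/\Z^2$ respectively, put
\[ a(w)=\int|\nabla w|^2,\qquad b(w)=\int|\nabla w|^2\Delta w . \]

\begin{thm}\label{cubic} If such a function satisfies $\Delta w>-2$, then
\[ \int Q_1w\ge\int w-\frac{a(w)}{2}-\frac{b(w)}{4}. \]
\end{thm}

\noindent No upper bound on $\Delta w$ is required. In our applications the lower bound comes from the positivity of the empirical measure.

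\subsection{The Hamilton--Jacobi equation on a surface}

For a smooth function $u$, write $V=\nabla u$, $q=|V|^2$, $H=\Hess u$ and $Y=(\Delta u)V-HV$. Then $\nabla q=2HV$. In dimension $2$, the Cayley--Hamilton theorem and Bochner's formula give the classical identities
\begin{equation}\label{identities}
HV\cdot Y=q\det H,\qquad\dv Y=2\det H-\kappa q,\qquad\dv(qY)=4q\det H-\kappa q^2,
\end{equation}
where $\kappa$ is the Gaussian curvature. They imply that the energy of a smooth solution of the Hamilton--Jacobi equation is almost an affine function of time.

\begin{lem}\label{trapezoid} Let $0<\tau,L\le1$, and let $u_t$ be a smooth solution of $\partial_tu_t+|\nabla u_t|^2/2=0$ on $[0,\tau]\times M$ with $|\nabla u_t|\le L$. Then
\[ \tau\int_M\left(|\nabla u_0|^2+|\nabla u_\tau|^2\right)\dd\mu\le4(1+CL)\int_M(u_0-u_\tau)\dd\mu . \]
\end{lem}

\begin{proof} In this proof, integrals over $M$ are taken with respect to $\Vol$, and $\approx$ means equality up to $O(\int q^2)$. Put
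\[ E(t)=\int\omega q,\qquad F(t)=\int q\,V\cdot\nabla\omega,\qquad J(t)=\int(HV\cdot V)(V\cdot\nabla\omega). \]
We have $\partial_tV=-HV$ and $\partial_tq=-V\cdot\nabla q$. Hence $E'=\int q\dv(\omega V)$, and by \eqref{identities},
\[ E''=-2\int(HV\cdot V)(\omega\Delta u_t+V\cdot\nabla\omega)+2\int\omega|HV|^2=-2\int\omega q\det H-2J . \]
Integration by parts gives $\int q\,HV\cdot\nabla\omega=\frac14\int\nabla(q^2)\cdot\nabla\omega\approx0$. Consequently $F'\approx-2J$, and
\[ \int q\,\Delta u_t\,V\cdot\nabla\omega=-\int V\cdot\nabla(q\,V\cdot\nabla\omega)\approx-2J . \]
The last identity in \eqref{identities} now shows that $4\int\omega q\det H\approx-\int q\,Y\cdot\nabla\omega\approx2J$. Therefore $E''\approx-3J\approx\frac32F'$.

Since $|F|\ll LE$ and $\int q^2\ll L^2E$, an integration by parts in $t$ yields
\[ \frac{\tau}{2}\left(E(0)+E(\tau)\right)-\int_0^\tau E\dd t=\frac12\int_0^\tau t(\tau-t)E''\dd t\ll L\int_0^\tau E\dd t . \]
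It remains to note that $\int_0^\tau E\dd t=2\int(u_0-u_\tau)\dd\mu$.
\end{proof}

We also need a bound on the largest displacement. Estimates of this kind go back to Bouchitt\'e, Jimenez and Rajesh \cite{BJR}.

\begin{lem}\label{displacement} The function $u$ in \eqref{potentials} satisfies $\|\nabla u\|_\infty\ll W_2^{1/2}(\nu,\mu)$.
\end{lem}

\begin{proof} Suppose that $u$ is differentiable at $x$, and that $l=|\nabla u(x)|>0$. Note that $l\le\mathrm{diam}\,M$. Consider a unit speed geodesic from $x$ whose initial direction makes an angle of at most $\pi/3$ with $-\nabla u(x)$. By semiconcavity, the derivative of $u$ along it at time $s$ is at most $-l/2+Cs$. Thus $|\nabla u|\ge l/4$ a.e.\ on a geodesic sector of radius $\gg l$, and $W_2^2(\nu,\mu)=\int|\nabla u|^2\dd\mu\gg l^4$.
\end{proof}

\subsection{Proofs of Theorems \ref{upper} and \ref{cubic}}

\begin{proof}[Proof of Theorem \ref{upper}] Let $u,v,T$ be as in \eqref{potentials}, and put $W=W_2(\nu,\mu)$ and $L=\|\nabla u\|_\infty$. The claim is trivial if $W=0$ or if $W$ exceeds a positive constant. By Lemma \ref{displacement}, we may thus assume that $L$ is positive and small.

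We first approximate $v$ by smooth functions. A point $x$ attaining the maximum that defines $v(y)$ satisfies $\rho(x,y)^2/2\le u(x)-u(y)$, so $\rho(x,y)\le2L$. Hence $v$ is locally a supremum of smooth functions with gradient $O(L)$ and Hessian at least $-1-CL^2$. Mollify $v$ in the charts of a fixed finite atlas, and glue the results with a fixed partition of unity. The terms containing Christoffel symbols or derivatives of the partition of unity contribute $O(L)$ to the Hessian, once the mollification radius is small. We obtain smooth functions $w$, arbitrarily close to $v$ in the uniform norm, with
\[ |\nabla w|\le C_0L\qquad\textrm{and}\qquad\Hess w\ge-1-C_0L . \]

Let $\tau=1-C_1L$ with a large constant $C_1$. For $0\le t\le\tau$ and $x\in M$, all minimizers of $y\mapsto tw(y)+\rho(x,y)^2/2$ lie within distance $2C_0L$ of $x$. This function has positive definite Hessian on the convex ball of radius $3C_0L$ about $x$. The minimizer $y$ is thus unique, and by the implicit function theorem it is smooth in $(t,x)$. It follows that $Q_tw(x)=w(y)+t|\nabla w(y)|^2/2$ is a smooth solution of the Hamilton--Jacobi equation on $[0,\tau]\times M$, with gradient at most $C_0L$.

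Apply Lemma \ref{trapezoid}, and let $w\to v$. Put $u_\tau=Q_\tau v$, so that $u_\tau\ge u$. The Dirichlet energy is lower semicontinuous under uniform convergence, hence
\begin{equation}\label{limit}
\tau\int_M\left(|\nabla v|^2+|\nabla u_\tau|^2\right)\dd\mu\le4(1+CL)\int_M(v-u)\dd\mu .
\end{equation}

Next we replace $u_\tau$ by $u$. Choosing $y=Tx$ in the definition of $Q_\tau v(x)$ gives $0\le u_\tau(x)-u(x)\ll L\rho(x,Tx)^2$ a.e. By semiconcavity, $\Delta_\mu(u+u_\tau)\le C$ in the sense of distributions. Testing this against $u_\tau-u$, we get
\[ W^2-\int_M|\nabla u_\tau|^2\dd\mu=-\int_M\nabla(u_\tau-u)\cdot\nabla(u+u_\tau)\dd\mu\le C\int_M(u_\tau-u)\dd\mu\ll LW^2 . \]
Let $A=\int|\nabla v|^2\dd\mu$. By \eqref{limit}, we have $\int(v-u)\dd\mu\ge(1-\eta)(A+W^2)/4$ with some $0<\eta\ll L$. Therefore
\[ \begin{split} \frac{W^2}{2}=\int_Mv\dd(\mu-\nu)-\int_M(v-u)\dd\mu&\le\|\nu-\mu\|_{-1}\sqrt A-\frac{1-\eta}{4}(A+W^2)\\ &\le\frac{\|\nu-\mu\|_{-1}^2}{1-\eta}-\frac{1-\eta}{4}W^2 . \end{split} \]
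This implies $(3/4-\eta)W^2\le\|\nu-\mu\|_{-1}^2$, and here $\eta\ll W^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{cubic}] We use $V,q,H,Y$ for the function $w$. Let $x$ be a regular value of the map $y\mapsto y+\nabla w(y)$; by Sard's theorem, almost every $x$ is one. The function $g(y)=w(y)+|x-y|^2/2$ tends to infinity on $\R^2$. Its critical points are the finitely many preimages $y_j$ of $x$, and they are nondegenerate. Let $\epsilon_j$ be the sign of $\det(I+H(y_j))$.

By Morse theory, for every regular value $s>\min g$ the set $\{g\le s\}$ has Euler characteristic $\sum_{g(y_j)<s}\epsilon_j$. Since $\Delta g>0$, the maximum principle shows that the complement of this set has no bounded component. The set is therefore a nonempty disjoint union of discs, and its Euler characteristic is at least $1$. For large $s$ it is star-shaped about $x$, so $\sum_j\epsilon_j=1$. Integrating over $\min g<s<S$ with a large $S$ gives $\sum_j\epsilon_j(S-g(y_j))\ge S-\min g$, that is,
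\[ Q_1w(x)\ge\sum_j\epsilon_j\left(w(y_j)+\frac{q(y_j)}{2}\right). \]
Integrating in $x$ and using the area formula, we obtain
\[ \int Q_1w\ge\int\left(w+\frac q2\right)(1+\Delta w+\det H). \]
Here $\int w\Delta w=-a(w)$. By \eqref{identities} with $\kappa=0$, we have $\int q\det H=0$ and
\[ \int w\det H=-\frac12\int V\cdot Y=-\frac12b(w)+\frac14\int V\cdot\nabla q=-\frac34b(w). \]
Collecting the terms proves the claim.
\end{proof}

\section{Weakly dependent samples}

We now prove the estimates that hold for all samples.

\begin{proof}[Proof of Theorem \ref{main} (i)] For $0<t\le1/2$, let $D_t=\|P_t\mu_N-\mu\|_{-1}$ and
\[ G_t(x,y)=\sum_{k=1}^\infty\frac{e^{-2\lambda_kt}}{\lambda_k}\phi_k(x)\phi_k(y)=\int_{2t}^\infty(P(s,x,y)-1)\dd s . \]
Then $D_t^2=N^{-2}\sum_{m,n}G_t(X_m,X_n)$. By \eqref{heat}, $G_t(x,x)=\log(1/t)/(4\pi\omega(x))+O(1)$. Positivity of the heat kernel and Cauchy--Schwarz give
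\[ -C\le G_t(x,y)\le\frac{\Vol(M)}{4\pi c}\log\frac1t+C . \]
As $G_t$ has integral zero with respect to $\mu\otimes\mu$, for $m\ne n$ we have $\E G_t(X_m,X_n)\le\beta(X_m,X_n)(\max G_t-\min G_t)$. Hence
\begin{equation}\label{energy}
\E D_t^2\le\frac{\Vol(M)(1+2B/c)}{4\pi N}\log\frac1t+O\left(\frac{1+B}{N}\right),
\end{equation}
and equality holds if $B=0$.

Let $W=W_2(\mu_N,\mu)$. Peyre's inequality and \eqref{heat} show that $W\le Ct^{1/2}+2D_t$. Taking $t$ to be a small multiple of $r^2$ and using Markov's inequality, we deduce
\begin{equation}\label{tail}
\Pr(W>r)\ll\frac{(1+B)\log(2+1/r)}{Nr^2},\qquad0<r\le\mathrm{diam}\,M .
\end{equation}
Integrating against $r^{3/2}\dd r$ gives $\E W^{5/2}\ll(1+B)/N$.

Now let $t=1/N$ and $W'=W_2(P_t\mu_N,\mu)$. Then $|W-W'|\ll N^{-1/2}$, so also $\E(W')^{5/2}\ll(1+B)/N$. Theorem \ref{upper} yields $\E(W')^2\le\frac43\E D_t^2+C(1+B)/N$. The claim follows from \eqref{energy} and the triangle inequality in $L^2$.
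\end{proof}

\begin{proof}[Proof of Theorem \ref{kwise} (i)] Fix a small $\delta$ and the charts of Lemma \ref{charts}. In this proof constants may depend on $\delta$, except for those in the terms $O(\delta)$. In each chart we construct a polynomial of degree $3$ in $\mu_N$ which bounds the local transport cost from below outside a rare event.

Fix $i$, and a smooth function $0\le\chi\le1$ supported in the interior of $\Omega_i$ with $\int\chi\ge(1-\delta)\delta^2$. Fix $R>0$ such that the $3R$-neighborhood of $\mathrm{supp}\,\chi$ lies in $\Omega_i$. Let $p$ be a smooth radial probability density supported in the unit disc, let $p_r=r^{-2}p(\cdot/r)$, and put $s=N^{-1/2}$, which we may assume is less than $R$. With $\Gamma(x)=-(2\pi)^{-1}\log|x|$, define $k=\Gamma*(p_s-p_R)$. This smooth function vanishes for $|x|\ge R$, and
\begin{equation}\label{kernel}
\begin{gathered}
k\ge0,\qquad k*p_s\le k+C,\\
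\int k\ll1,\qquad|\nabla k|\ll\sqrt N,\qquad k(0)=\frac{\log N}{4\pi}+O(1).
\end{gathered}
\end{equation}
The first line uses that $\Gamma$ is superharmonic. Set
\[ \sigma=\chi(\mu_N-\mu),\qquad w=-k*\sigma,\qquad\ell=\int w\dd(\mu-\mu_N),\qquad S_i=2\ell-a(w)-\frac{b(w)}{2}. \]
The function $w$ is supported in the $R$-neighborhood of $\mathrm{supp}\,\chi$, and we extend it by zero to both $\R^2$ and $M$. Since $\mu_N\ge0$,
\begin{equation}\label{laplace}
\Delta w=p_s*\sigma-p_R*\sigma\ge-1-p_R*\sigma .
\end{equation}

\emph{The mean of $S_i$.} By $3$-wise independence, we can compute as for an i.i.d.\ sample. We have $\E\ell=(k(0)\int\chi+O(1))/N$, and
\[ \E a(w)\le\frac1N\int\chi^2\int|\nabla k|^2\le\frac{k(0)+C}{N}\int\chi . \]
Both $\Delta w$ and $\nabla w$ are averages of $N$ centered terms. The terms of $\Delta w$ have bounded $L^1(\R^2)$ norm, and those of $\nabla w$ are $O(\sqrt N)$. Only the diagonal terms contribute to $\E b(w)$, so $\E b(w)\ll1/N$. Altogether,
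\begin{equation}\label{meanS}
\E S_i\ge(1-\delta)\delta^2\frac{\log N}{4\pi N}-\frac CN .
\end{equation}

\emph{The typical case.} Assume that $W=W_2(\mu_N,\mu)\le\varepsilon_0$, where $\varepsilon_0>0$ is small in terms of $\delta$. The function $p_R(x-\cdot)\chi$ is Lipschitz on $M$ uniformly in $x$, so $|p_R*\sigma|\ll W$. Hence $\Delta w>-2$ by \eqref{laplace}.

Let $T$ be the optimal map from $\mu$ to $\mu_N$, and let $\Omega'$ be the $2R$-neighborhood of $\mathrm{supp}\,\chi$. By Lemma \ref{displacement}, for a.e.\ $x\in\Omega'$ the minimal geodesic from $x$ to $Tx$ stays in $\Omega_i$, and for a.e.\ $x\in M\setminus\Omega'$ we have $w(Tx)=0$. With the Euclidean $Q_1$ we also have $Q_1w\le w=0$ on $\R^2\setminus\Omega'$. Theorem \ref{cubic} thus gives
\[ \begin{split} S_i\le2\int_{\Omega'}\left(Q_1w(x)-w(Tx)\right)\dd x&\le\int_{\Omega'}|x-Tx|^2\dd x\\ &\le(1+O(\delta))\,\omega_i\int_{\Omega_i}\rho(x,Tx)^2\dd\mu(x) . \end{split} \]

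\emph{The exceptional case.} We claim that $S_i\le C$ always holds. Write
\[ \begin{split} a(w)&=\iint(k*p_s-k*p_R)(x-y)\dd\sigma(x)\dd\sigma(y),\\ \ell&=\iint k(x-y)\dd\sigma(x)\dd(\mu_N-\mu)(y). \end{split} \]
By \eqref{kernel}, the term containing $k*p_R$ is bounded, and so is every term in which a variable is integrated against $\mu$. Comparing the two remaining integrals against $\mu_N\otimes\mu_N$, we get $a(w)\le\ell+C$.

Let $\lambda=1/(1+\|p_R\|_\infty)$, so that $\Delta(\lambda w)\ge-1$ by \eqref{laplace}. Fix a disc of area $1$ in $\R^2$ which contains $\Omega_i$. We have $Q_1(\lambda w)\le\lambda\min w+C$ in this disc, and $Q_1(\lambda w)\le0$ outside it. Further, $\int w\dd\mu_N\ge\min w$. Theorem \ref{cubic} applied to $\lambda w$ shows that
\[ 2\lambda\ell-\lambda^2a(w)-\frac{\lambda^3b(w)}{2}\le2\int_{\R^2}Q_1(\lambda w)-2\lambda\int w\dd\mu_N\le C . \]
Eliminating $b(w)$, and then using $\ell\ge a(w)-C$ and $\lambda<1$, we obtain
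\[ S_i\le C-2(\lambda^{-2}-1)\ell+(\lambda^{-1}-1)a(w)\le C . \]

The two cases together give
\[ \sum_i\frac{S_i}{\omega_i}\le(1+O(\delta))W^2+C\mathbf 1_{\{W>\varepsilon_0\}} . \]
By \eqref{tail}, the last term has mean $\ll1/N$. From \eqref{meanS} and Lemma \ref{charts} we conclude that $\E W^2\ge(\Vol(M)-O(\delta))\log N/(4\pi N)-C/N$. Since $\delta$ is arbitrary, the claim follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{kwise} (ii)] Only the upper bound remains, and here we follow the interpolation argument of \cite{AST,LE}. Fix $0<\varepsilon<1/2$ and $A\ge1$. Let $t=A/N$, and write $P_t\mu_N=(1+f)\mu$ with $f=\Delta_\mu h$. Put $\gamma(s)=1-(1-s)^{1+\varepsilon}$. The curve $(1+\gamma(s)f)\mu$ solves the continuity equation with the velocity field $-\gamma'\nabla h/(1+\gamma f)$. By the Benamou--Brenier formula,
\[ W_2^2(P_t\mu_N,\mu)\le\int_M\int_0^1\frac{\gamma'(s)^2|\nabla h|^2}{1+\gamma(s)f}\dd s\dd\mu\le\int_M\left(1+C\varepsilon+\frac{4f^2}{\varepsilon^3}\right)|\nabla h|^2\dd\mu . \]
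In the second step we used $\int_0^1(\gamma')^2\le1+\varepsilon$ where $f\ge-\varepsilon$, and $\int_0^1(\gamma')^2/(1-\gamma)\le4/\varepsilon$ elsewhere.

At a fixed point $x$ we have $f=N^{-1}\sum_n\xi_n$ and $\nabla h=N^{-1}\sum_n\zeta_n$, where $\xi_n=P(t,x,X_n)-1$ and $\zeta_n$ are centered functions of $X_n$. By \eqref{heat}, $|\xi_n|\ll1/t$ and $\E\xi_n^2\ll1/t$. Hence $4$-wise independence gives
\[ \E\left(f^2|\nabla h|^2\right)\le\frac{\E(\xi_1^2|\zeta_1|^2)}{N^3}+\frac{3\,\E\xi_1^2\,\E|\zeta_1|^2}{N^2}\ll\frac1A\E|\nabla h|^2 . \]
Thus $\E W_2^2(P_t\mu_N,\mu)\le(1+C\varepsilon+C\varepsilon^{-3}/A)\E D_t^2$. Now use \eqref{energy} and $W_2(\mu_N,P_t\mu_N)\ll\sqrt{A/N}$, and let $N\to\infty$, $A\to\infty$ and $\varepsilon\to0$ in this order.
\end{proof}

\section{Extremal samples}\label{constructionsection}

\subsection{Mixtures with prescribed correlations}

In a stratified sample the points are negatively correlated, while points drawn independently from a random density are positively correlated. All our examples are mixtures in which these two effects balance.

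By a theorem of Gigante and Leopardi \cite{GL}, for every large $K$ there is a partition of $M$ into Borel cells $A_1,\dots,A_K$ with $\mu(A_j)=1/K$ and $\mathrm{diam}\,A_j\ll K^{-1/2}$. For a union of cells $U$, let $\mathcal E_U$ be the space of functions that are constant on each cell, vanish outside $U$, and have $\mu$-mean zero. Let $\Pi_U$ be the orthogonal projection of $L^2(\mu)$ onto $\mathcal E_U$, and put $\Pi=\Pi_M$.

Call a finite measure $\Lambda$ on the compact set $\{f\in\mathcal E_M:f\ge-1\}$ \emph{admissible} if $\int f\dd\Lambda(f)=0$. Its total mass is denoted by $|\Lambda|$, and its covariance operator is $\Sigma_\Lambda g=\int\langle f,g\rangle f\dd\Lambda(f)$.

Let $N\ge K$ and $\theta=K\lfloor N/K\rfloor/N$. Take $N$ independent points: $\lfloor N/K\rfloor$ of them with distribution $\mu(\cdot\mid A_j)$ for each $j$, and the rest with distribution $\mu$. List them in a uniformly random order, and let $\mathcal S$ be the resulting distribution on $M^N$. For an admissible $\Lambda$, define the exchangeable probability measure
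\[ \mathcal L(\Lambda)=\frac1Z\left(\mathcal S+\frac{\theta}{N-1}\int\big((1+f)\mu\big)^{\otimes N}\dd\Lambda(f)\right),\qquad Z=1+\frac{\theta|\Lambda|}{N-1}. \]

\begin{lem}\label{moments} Under $\mathcal L(\Lambda)$, each $X_n$ has distribution $\mu$. For bounded Borel functions $g_1,g_2,g_3$ of $\mu$-mean zero,
\[ \begin{split} \E\prod_{i=1}^2g_i(X_i)&=\frac{\theta}{Z(N-1)}\langle(\Sigma_\Lambda-\Pi)g_1,g_2\rangle,\\
\E\prod_{i=1}^3g_i(X_i)&=\frac{\theta}{Z(N-1)}\left(\int\prod_{i=1}^3\langle f,g_i\rangle\dd\Lambda(f)+\frac{2}{N-2}\int_M\prod_{i=1}^3(\Pi g_i)\dd\mu\right). \end{split} \]
\end{lem}

\begin{proof} Let $e_i(n)$ be the mean of $g_i$ at the $n$th point of the stratified sample, before reordering. It equals the value of $\Pi g_i$ on $A_j$ if the point belongs to that stratum, and it is $0$ for the remaining points. Thus $\sum_ne_i(n)=0$. Together with $\int f\dd\Lambda=0$, this gives $\E g_1(X_1)=0$, which is the first claim. It also gives
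\[ \begin{split} \sum_{m\ne n}e_1(m)e_2(n)&=-\sum_ne_1(n)e_2(n)=-\theta N\langle\Pi g_1,g_2\rangle,\\
\sum_{l,m,n\textrm{ distinct}}e_1(l)e_2(m)e_3(n)&=2\sum_ne_1(n)e_2(n)e_3(n)=2\theta N\int_M\prod_{i=1}^3(\Pi g_i)\dd\mu . \end{split} \]
Dividing by the number of terms on the left, we get the moments under $\mathcal S$. The moments under $((1+f)\mu)^{\otimes N}$ are $\prod_i\langle f,g_i\rangle$.
\end{proof}

\noindent Every bounded function is the sum of a constant and a function of mean zero. Hence the sample is pairwise independent if $\Sigma_\Lambda=\Pi$. It is $3$-wise independent if in addition the second expression in Lemma \ref{moments} always vanishes.

\begin{proof}[Proof of Theorem \ref{range}] Take $K=N$, and let $\Lambda$ give mass $1/N$ to each of the functions $N\mathbf 1_{A_j}-1$. Then $\Lambda$ is admissible and $\Sigma_\Lambda=\Pi$. With probability $1-1/N$ the sample has one point in each cell, in which case $W_2^2(\mu_N,\mu)\ll1/N$. Otherwise all points lie in one cell, and $W_2^2(\mu_N,\mu)\ll1$. (The values of a random affine function over a finite field follow the same familiar pattern.) This proves the first claim.

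A mixture of pairwise independent distributions with marginals $\mu$ is again pairwise independent. The second claim thus follows from the first one and Theorem \ref{main} with $B=0$, whose part (ii) is proved below.
\end{proof}

The next lemma shows that it is enough to bound the covariance from above. A similar Gaussian rounding, with the same logarithmic loss, is used in semidefinite optimization \cite{NRT}.

\begin{lem}\label{completion} Let $\Lambda$ be an admissible measure supported in $\mathcal E_U$ with $\int\langle f,g\rangle^2\dd\Lambda(f)\le\|g\|^2$ for all $g\in\mathcal E_U$. Then there is an admissible measure $\Lambda'$, invariant under $f\mapsto-f$, such that $\Sigma_{\Lambda+\Lambda'}=\Pi_U$ and $|\Lambda'|\ll K\log K$.
\end{lem}

\begin{proof} We have $0\le\Pi_U-\Sigma_\Lambda\le\Pi_U$. Let $\xi$ be a centered Gaussian vector in $\mathcal E_U$ with covariance $\Pi_U-\Sigma_\Lambda$. Its value on $A_j$ is $\langle\xi,K\mathbf 1_{A_j}\rangle$, which has variance at most $K$. Hence $\E\|\xi\|_\infty^2\ll K\log K$. Weight the distribution of $\xi$ by $\|\xi\|_\infty^2$, and let $\Lambda'$ be the image of this measure under $\xi\mapsto\xi/\|\xi\|_\infty$. Then $\Lambda'$ is symmetric, it has the same covariance as $\xi$, and its mass is $\E\|\xi\|_\infty^2$.
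\end{proof}

\subsection{Circular holes}

\begin{proof}[Proof of Theorem \ref{main} (ii)] The first inequality is clear, since every point must be transported to some $X_n$. For the second one, let $N$ be large, and put
\[ \delta=\frac{1}{\log N},\qquad K=\lfloor\delta^4N\rfloor,\qquad r_0=\frac{1}{\delta\sqrt K},\qquad r_1=\delta^2 . \]
Take the charts of Lemma \ref{charts}, and regard each $\Omega_i$ as a flat torus by identifying opposite sides. Its injectivity radius is $\gg\delta$.

\emph{A single hole.} For $x\in\Omega_i$ and $r_0\le r\le r_1$, let $D(x,r)$ be the open disc in this torus. Let $\sigma_{x,r}$ be $r/2$ times the arc length measure on its boundary, minus Lebesgue measure on $D(x,r)$. This signed measure has total mass zero. For a bounded Borel function $g$, put $g_{i,r}(x)=\int g\dd\sigma_{x,r}$.

The map $g\mapsto g_{i,r}$ is a convolution on the torus. In terms of Bessel functions, it multiplies the character $e^{\mathrm i\xi\cdot x}$, $\xi\ne0$, by
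\[ \pi r^2\left(J_0(r|\xi|)-\frac{2J_1(r|\xi|)}{r|\xi|}\right)=-\pi r^2J_2(r|\xi|), \]
and it annihilates constants. We have $\int_0^\infty J_2(s)^2s^{-1}\dd s=1/4$, as the integrand is the derivative of $-(J_0^2+2J_1^2+J_2^2)/4$. Parseval's formula thus gives the following version of Calder\'on's reproducing formula:
\begin{equation}\label{calderon}
\int_{\Omega_i}g_{i,r}=0,\qquad\frac{4}{\pi^2}\int_{r_0}^{r_1}\left(\int_{\Omega_i}g_{i,r}^2\right)\frac{\mathrm dr}{r^5}\le\int_{\Omega_i}g^2 .
\end{equation}

\emph{Many disjoint holes.} We need $|\Lambda|=o(N)$, so many holes have to appear at the same time. We place them according to Mat\'ern's hard-core process \cite{MA}. Take a Poisson process of intensity $\delta/r^2$ on the torus $\Omega_i$, and delete every point that has another point within distance $2r$. The remaining set $\Xi_{i,r}$ has intensity $\alpha_r=e^{-4\pi\delta}\delta/r^2$. Its pair intensity is at most $\delta^2/r^4$, and it equals $\alpha_r^2$ at distances greater than $4r$. Hence for every bounded $G$ with $\int_{\Omega_i}G=0$, the sum $\sum_{x\in\Xi_{i,r}}G(x)$ has mean zero, and
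\begin{equation}\label{matern}
\E\Bigg(\sum_{x\in\Xi_{i,r}}G(x)\Bigg)^2\le\left(\alpha_r+16\pi r^2\frac{\delta^2}{r^4}\right)\int_{\Omega_i}G^2\le(1+C_2\delta)\alpha_r\int_{\Omega_i}G^2
\end{equation}
with an absolute constant $C_2$. We choose these processes independently for different $i$.

For a set of indices $I$, consider the random signed measure on $M$ and the random function
\[ \sigma=\sum_{i\in I}\sum_{x\in\Xi_{i,r}}\sigma_{x,r},\qquad f_{I,r}=\sum_{j=1}^KK\sigma(A_j)\mathbf 1_{A_j}\in\mathcal E_M . \]
The discs are disjoint, so $\mu+\sigma\ge0$ and $f_{I,r}\ge-1$. Define
\[ \Lambda_I=\frac{4}{\pi^2(1+C_2\delta)}\int_{r_0}^{r_1}\mathrm{Law}(f_{I,r})\frac{\mathrm dr}{\alpha_rr^5}. \]
Then $|\Lambda_I|\ll1/(\delta r_0^2)\le K$. For $g\in\mathcal E_M$ we have $\langle f_{I,r},g\rangle=\sum_{i\in I}\sum_{x\in\Xi_{i,r}}g_{i,r}(x)$. Therefore \eqref{calderon} and \eqref{matern} show that $\Lambda_I$ is admissible, and that $\int\langle f,g\rangle^2\dd\Lambda_I(f)\le\|g\|^2$.

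\emph{The cost of the holes.} Let $\Psi(f)=\int_M\rho(z,\{f>-1\})^2\dd\mu(z)$. Consider a point $x\in\Xi_{i,r}$ whose distance from the boundary of the parallelogram exceeds $r$. The expected number of such points is $(1-O(\delta))\alpha_r\delta^2$.

The measure $\mu+\sigma$ vanishes on $D(x,r)$, so $f_{I,r}=-1$ on every cell contained in this disc. Cells have diameter $\ll K^{-1/2}\le\delta r$. By Lemma \ref{charts}, every $z\in D(x,r)$ thus satisfies
\[ \rho(z,\{f_{I,r}>-1\})\ge\omega_i^{-1/2}\left(r-|z-x|-C\delta r\right). \]
Since $\int_{D(x,r)}(r-|z-x|)^2\dd z=\pi r^4/6$, the disc contributes at least $(1-O(\delta))\pi r^4/(6\omega_i)$ to $\Psi(f_{I,r})$. As $\log(r_1/r_0)=\frac12\log N-O(\log\log N)$, we obtain
\begin{equation}\label{cost}
\int\Psi\dd\Lambda_I\ge(1-O(\delta))\frac{4}{\pi^2}\cdot\frac\pi6\log\frac{r_1}{r_0}\sum_{i\in I}\frac{\delta^2}{\omega_i}=\frac{\log N-O(\log\log N)}{3\pi}\sum_{i\in I}\frac{\delta^2}{\omega_i}.
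\end{equation}

\emph{The sample.} Apply Lemma \ref{completion} to $\Lambda_I$, where $I$ is the set of all indices. We get an admissible $\Lambda^{(1)}\ge\Lambda_I$ with covariance $\Pi$. Next, let $i_0$ minimize $\omega_i$, and let $U$ be the union of the cells meeting $\Omega_{i_0}$. Then $\mu(U)=(1+O(\delta))\delta^2$, and $\Lambda_{\{i_0\}}$ is supported in $\mathcal E_U$. Lemma \ref{completion} gives an admissible $\Lambda^{(2)}\ge\Lambda_{\{i_0\}}$ with covariance $\Pi_U$. Let the sample have distribution $\mathcal L(\Lambda)$, where
\[ \Lambda=\Lambda^{(1)}+\frac{2B}{\mu(U)}\Lambda^{(2)} . \]
We have $|\Lambda|\ll(1+B)\delta^{-2}K\log K\ll(1+B)\delta N$. Hence $Z=1+O((1+B)\delta)$, and also $\theta=1-O(\delta)$.

By Lemma \ref{moments}, for $m\ne n$ the density of $(X_m,X_n)$ with respect to $\mu\otimes\mu$ is
\[ 1+\frac{2B\theta}{Z(N-1)\mu(U)}\Bigg(K\sum_{A_j\subseteq U}\mathbf 1_{A_j\times A_j}-\frac{\mathbf 1_{U\times U}}{\mu(U)}\Bigg). \]
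The function in parentheses is the kernel of $\Pi_U$, and its $L^1$ norm is at most $2\mu(U)$. Therefore $\beta(X_m,X_n)\le2B/(N-1)$, and \eqref{mixing} holds.

Finally, points drawn from $(1+f)\mu$ lie in $\{f>-1\}$ almost surely. By \eqref{cost} and Lemma \ref{charts},
\[ \begin{split} \E\int_M\min_n\rho(x,X_n)^2\dd\mu(x)&\ge\frac{\theta}{Z(N-1)}\int\Psi\dd\Lambda\\ &\ge\frac{\log N-O(\log\log N)}{3\pi N}\left(\Vol(M)+\frac{2B}{\min\omega}\right), \end{split} \]
with an implied constant depending also on $B$. As $\min\omega=c/\Vol(M)$, this is the claim.
\end{proof}

\subsection{A $3$-wise independent example}

\begin{proof}[Proof of Theorem \ref{kwise} (iii)] Let $t=1/N$, and let $1+\Delta h$ be the density of $P_t\mu_N$. On the torus, convolution does not increase $W_2$. Kantorovich duality and Theorem \ref{cubic}, applied to $\lambda h$, show that
\begin{equation}\label{Slambda}
W_2^2(\mu_N,\mu)\ge S(\lambda):=(2\lambda-\lambda^2)a(h)-\frac{\lambda^3}{2}b(h),\qquad0<\lambda\le1 .
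\end{equation}
The mean of $S(1)$ is the same for all $3$-wise independent samples. We construct one for which another value of $\lambda$ is sometimes better.

Suppose first that the points are i.i.d.\ with a density $1+f$, where $|f|\le1$, and let $\Delta h_f=P_tf$. At any point of the torus, $\Delta(h-h_f)=N^{-1}\sum_n\xi_n$ and $\nabla(h-h_f)=N^{-1}\sum_n\zeta_n$ with i.i.d.\ centered pairs $(\xi_n,\zeta_n)$. Clearly $\E|\xi_n|\ll1$. The Fourier series of $\nabla\Delta^{-1}(P(t,\cdot,y)-1)$ shows that $|\zeta_n|\ll\sqrt N$ and $\E|\zeta_n|^2\ll\log N$. Expanding the products, we find
\begin{equation}\label{conditional}
\E a(h)=a(h_f)+O(N^{-1/2}),\qquad\E b(h)=b(h_f)+O(N^{-1/2}).
\end{equation}
For $f=0$, only the term $N^{-2}\E(\xi_1|\zeta_1|^2)\ll1/N$ occurs in $\E b(h)$. Together with the equality case of \eqref{energy}, this shows that every $3$-wise independent uniform sample has
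\begin{equation}\label{S1}
\E S(1)=\frac{\log N}{4\pi N}+O\left(\frac1N\right).
\end{equation}

Fix a nonzero smooth radial function $\varphi$ supported in the unit disc, nondecreasing in the radius, with $|\Delta\varphi|\le1$. In polar coordinates, $b(\varphi)=\frac{4\pi}{3}\int_0^1\varphi'(r)^3\dd r>0$. We can thus fix $\lambda<1$ so close to $1$ that
\[ \gamma:=\frac{1-\lambda^3}{2}b(\varphi)-(1-\lambda)^2a(\varphi)>0 . \]
Let $K=\lfloor\sqrt N\rfloor$. For $x\in M$ and $N^{-1/21}\le r\le1/4$, put $\psi_{x,r}=(\Delta\varphi)((\cdot-x)/r)$. Let $\Lambda_\pm$ be the image of the measure $\varepsilon_1r^{-5}\dd x\dd r$ under $(x,r)\mapsto\pm\Pi\psi_{x,r}$. The Fourier transform of $\Delta\varphi$ is a radial Schwartz function vanishing at the origin. As in \eqref{calderon}, the covariance of $\Lambda_++\Lambda_-$ is therefore at most $\Pi/2$ if the constant $\varepsilon_1>0$ is small enough.

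To cancel the third moments of the stratified sample, let $\Lambda_0$ give mass $2K^2/(N-2)$ to each of the functions $1/K-\mathbf 1_{A_j}$. This measure is admissible, its covariance is $\frac{2K}{N-2}\Pi\le\Pi/2$, and for $g_1,g_2,g_3$ of mean zero,
\[ \int\prod_{i=1}^3\langle f,g_i\rangle\dd\Lambda_0(f)=-\frac{2}{N-2}\int_M\prod_{i=1}^3(\Pi g_i)\dd\mu . \]
Lemma \ref{completion} provides a symmetric $\Lambda'$ such that $\Lambda=\Lambda_++\Lambda_-+\Lambda_0+\Lambda'$ has covariance $\Pi$. The third moments of a symmetric measure vanish, so $\mathcal L(\Lambda)$ is $3$-wise independent by Lemma \ref{moments}. Since $|\Lambda|\ll\sqrt N\log N$, both $Z$ and $\theta$ tend to $1$.

For $f=\Pi\psi_{x,r}$ we have $\|P_tf-\psi_{x,r}\|_\infty\ll N^{-1/4}/r=o(r^4)$, uniformly in $x$ and $r$. On the set of periodic $w$ with $|\Delta w|\le1$, both $a(w)$ and $b(w)$ are Lipschitz functions of $\Delta w$ in the uniform norm. By scaling, $a(h_f)=(a(\varphi)+o(1))r^4$ and $b(h_f)=(b(\varphi)+o(1))r^4$. Hence by \eqref{conditional}, the mean of $S(\lambda)-S(1)$ under $((1+f)\mu)^{\otimes N}$ is $(\gamma+o(1))r^4$.

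Now use \eqref{Slambda} with our fixed $\lambda$ on the part of the mixture that comes from $\Lambda_+$, and with $\lambda=1$ on the rest. By \eqref{S1},
\[ \begin{split} \E W_2^2(\mu_N,\mu)&\ge\E S(1)+\frac{\theta\varepsilon_1(\gamma+o(1))}{Z(N-1)}\int_{N^{-1/21}}^{1/4}\frac{\mathrm dr}{r}\\ &=\left(\frac{1}{4\pi}+\frac{\varepsilon_1\gamma}{21}+o(1)\right)\frac{\log N}{N}, \end{split} \]
which proves the claim with $\varepsilon=\varepsilon_1\gamma/22$.
\end{proof}

\begin{thebibliography}{99}
\footnotesize

\bibitem{AKT} M.\ Ajtai, J.\ Koml\'os and G.\ Tusn\'ady: \textit{On optimal matchings.} Combinatorica 4 (1984), 259--264.

\bibitem{AGT} L.\ Ambrosio, M.\ Goldman and D.\ Trevisan: \textit{On the quadratic random matching problem in two-dimensional domains.} Electron.\ J.\ Probab.\ 27 (2022). arXiv:2110.14372.

\bibitem{AST} L.\ Ambrosio, F.\ Stra and D.\ Trevisan: \textit{A PDE approach to a 2-dimensional matching problem.} Probab.\ Theory Related Fields 173 (2019), 433--477.

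\bibitem{AGGT} V.\ Armegioiu, M.\ Goldman, F.\ Grotto and D.\ Trevisan: \textit{Exact asymptotics for the 2D Euclidean random matching problem.} arXiv:2609.08717.

\bibitem{BGV} N.\ Berline, E.\ Getzler and M.\ Vergne: \textit{Heat Kernels and Dirac Operators.} Springer-Verlag, Berlin, 1992.

\bibitem{BL} S.\ Bobkov and M.\ Ledoux: \textit{A simple Fourier analytic proof of the AKT optimal matching theorem.} Ann.\ Appl.\ Probab.\ 31 (2021), 2567--2584.

\bibitem{BO} B.\ Borda: \textit{Empirical measures and random walks on compact spaces in the quadratic Wasserstein metric.} arXiv:2110.00295.

\bibitem{BC} B.\ Borda and J.-C.\ Cuenin: \textit{Smoothing inequalities for transport metrics in compact spaces.} arXiv:2510.21380.

\bibitem{BJR} G.\ Bouchitt\'e, C.\ Jimenez and M.\ Rajesh: \textit{A new $L^\infty$ estimate in optimal mass transport.} Proc.\ Amer.\ Math.\ Soc.\ 135 (2007), 3525--3535.

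\bibitem{CLPS} S.\ Caracciolo, C.\ Lucibello, G.\ Parisi and G.\ Sicuro: \textit{Scaling hypothesis for the Euclidean bipartite matching problem.} Phys.\ Rev.\ E 90 (2014), 012118.

\bibitem{CM} N.\ Clozeau and F.\ Mattesini: \textit{Annealed quantitative estimates for the quadratic 2D-discrete random matching problem.} arXiv:2303.00353.

\bibitem{GL} G.\ Gigante and P.\ Leopardi: \textit{Diameter bounded equal measure partitions of Ahlfors regular metric measure spaces.} Discrete Comput.\ Geom.\ 57 (2017), 419--430.

\bibitem{HL} M.\ Huesmann and T.\ Lebl\'e: \textit{The link between hyperuniformity, Coulomb energy, and Wasserstein distance to Lebesgue for two-dimensional point processes.} arXiv:2404.18588.

\bibitem{LE} M.\ Ledoux: \textit{On optimal matching of Gaussian samples.} Zap.\ Nauchn.\ Sem.\ POMI 457 (2017), 226--264.

\bibitem{MA} B.\ Mat\'ern: \textit{Spatial Variation.} Second edition. Lecture Notes in Statistics, 36. Springer-Verlag, Berlin, 1986.

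\bibitem{MC} R.\ McCann: \textit{Polar factorization of maps on Riemannian manifolds.} Geom.\ Funct.\ Anal.\ 11 (2001), 589--608.

\bibitem{NRT} A.\ Nemirovski, C.\ Roos and T.\ Terlaky: \textit{On maximization of quadratic form over intersection of ellipsoids with common center.} Math.\ Program.\ 86 (1999), 463--473.

\bibitem{PE} R.\ Peyre: \textit{Comparison between $W_2$ distance and $\dot H^{-1}$ norm, and localization of Wasserstein distance.} ESAIM Control Optim.\ Calc.\ Var.\ 24 (2018), 1489--1501.

\bibitem{VI} C.\ Villani: \textit{Optimal Transport. Old and New.} Springer-Verlag, Berlin, 2009.

\bibitem{XU} Y.\ Xu: \textit{Random matching between distinct distributions in two dimensions.} arXiv:2610.40509.

\end{thebibliography}
\end{document}
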